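# Complexity in the case for replacing accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock showed that several criteria proposed in place of accuracy are intractable on instances where accuracy is trivial, when the learner must return Horn clauses. We compare criteria for learners that may return any randomized circuit. We allow any fixed number of classes and any continuous function of the confusion matrix. Learning is agnostic and distribution-free, in polynomial time for each fixed additive error.

We first prove that one geometric invariant of a concept class gives its best attainable performance under every criterion. We then determine exactly which invariants occur, assuming the hardness of Learning with Errors. Under this assumption, the two results characterize all implications between learning guarantees. For cost matrices the answer is an explicit inclusion between polytopes.

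With two classes, ROC analysis, the product of the two success rates and the $F_\beta$ statistic are exactly as hard as accuracy. With three or more ordered classes, and under the same assumption, absolute error is strictly easier than accuracy, and squared error is strictly easier still.

## 1. Introduction

Accuracy is a poor measure of a classifier when classes are skewed or errors have unequal costs [18]. Nock [16] asked what it costs, computationally, to use something else. For two classes and sets of Horn clauses of unbounded size, he proved that constrained accuracy, ROC analysis and a product criterion are all intractable on distributions where accuracy is easy. He also stressed that these different criteria turned out equally difficult.

Those results depend on the form of the hypothesis. To compare the criteria themselves, we remove that restriction and ask:

> For which criteria $\Phi$ and $\Psi$ is every concept class that is efficiently learnable under $\Phi$ also efficiently learnable under $\Psi$?

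One direction is well understood. Many complex criteria reduce to cost-sensitive learning [15]. Multicalibration and omniprediction turn an agnostic learner into a predictor that is good for many losses [5,9,13]. Agnostic boosting improves approximate guarantees for accuracy [7]. Bressan et al. [3] study which cost-sensitive and multi-objective guarantees can be boosted when the labels are realizable.

Less is known about failures of implication. Ruling out a black-box reduction is not enough: one needs a class that is efficiently learnable under $\Phi$ on every distribution, and that no efficient algorithm learns under $\Psi$. Kalai and Kanade [14] separate learning with one-sided noise from agnostic learning in this sense, using the hardness of noisy parity. Blanc et al. [2] separate two noise models by combining pseudorandom functions with list-decodable codes. We know of no general characterization.

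We give one, in three steps.

First, we attach to each class its *hidden patterns*. They record how a concept can behave on distributions that no efficient learner tells apart. We prove that they determine the best attainable value of every continuous criterion. The criterion need not be convex or monotone.

Second, we show that hidden patterns obey two closure rules and, assuming Learning with Errors (LWE), no others. Every nonempty family obeying the rules is the family of hidden patterns of some class of polynomial-size circuits. This is the main construction of the paper.

Third, we read off the implications. Under LWE, learnability for a cost matrix $c$ implies learnability for $c'$ exactly when

$$\forall q\ \exists q'\ \forall r:\qquad cq\le cr\ \Longrightarrow\ c'q'\le c'r,$$

where $q,q',r$ range over distributions on the predictions. For the ROC, product and $F_\beta$ criteria, the equal difficulty observed in [16] persists with two classes. With three classes, standard criteria already differ in difficulty, and replacing accuracy can make an intractable problem tractable.

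Section 2 fixes the learning model. Section 3 presents the criteria and the tools, and Section 4 states the results. The main proofs are in three appendices.

## 2. Learnability with unrestricted hypotheses

Fix a set of predictions $Z=\{1,\dots,K\}$ with $K\ge2$, and let $\Delta$ be the set of distributions on $Z$. We write $e_z$ for the point mass at $z$. Distances between distributions are in total variation and are written $\|\cdot\|$.

A *concept class* is a sequence $\mathcal H=(\mathcal H_n)$ of sets of functions $\{0,1\}^n\to Z$, not all empty. It has *polynomial size* if its members have circuits of size polynomial in $n$. A *hypothesis* is any randomized circuit with values in $Z$. If $D$ is a distribution on $\{0,1\}^n$, then $g(D)\in\Delta$ is the law of $g(x)$ for $x\sim D$.

Labels come from a finite set $Y$, which is usually $Z$. For a distribution $D$ on $\{0,1\}^n\times Y$, the *confusion matrix* $\operatorname{conf}_D(g)$ is the joint law of $(y,g(x))$. A *criterion* $\Phi$ is a continuous real function of this matrix. Small values are better.

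**Definition 1.**

- *Name*: Approx-Criterion$(\mathcal H,\Phi,M,\delta,v)$.
- *Instance*: an integer $n$, and sample access to a distribution $D$ such that $\|\operatorname{conf}_D(h)-M\|\le\delta$ for some $h\in\mathcal H_n$.
- *Goal*: in time polynomial in $n$, and with probability at least $2/3$, output a hypothesis $g$ with $\Phi(\operatorname{conf}_D(g))\le v$.

We let $\operatorname{val}_{\mathcal H}(\Phi,M)$ be the infimum of the $v$ for which this problem is solvable for some $\delta>0$.

Let $\alpha\ge1$. The class $\mathcal H$ is *learnable for $\Phi$ within factor $\alpha$* if, for each fixed $\varepsilon>0$, some polynomial-time learner achieves

$$\Phi(\operatorname{conf}_D(g))\le\alpha\min_{h\in\mathcal H_n}\Phi(\operatorname{conf}_D(h))+\varepsilon$$

on every $D$, with probability at least $2/3$. We omit the factor when $\alpha=1$. We call $\Psi$ *strictly easier* than $\Phi$ if learnability for $\Phi$ always implies learnability for $\Psi$, and the converse fails for some polynomial-size class.

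Two conventions apply throughout. Algorithms use fixed finite approximations of real constants and of continuous functions. Also, the quality of an output can be estimated on fresh examples, so repetition raises any positive constant success probability to any constant below 1, at an arbitrarily small loss in quality.

**Lemma 2.** *$\mathcal H$ is learnable for $\Phi$ within factor $\alpha$ if and only if $\operatorname{val}_{\mathcal H}(\Phi,M)\le\alpha\Phi(M)$ for all $M$.*

**Proof.** Necessity follows from continuity. Conversely, each $M$ has a neighbourhood on which $\alpha\Phi$ varies by at most $\varepsilon/3$, and for which some learner attains $\alpha\Phi(M)+\varepsilon/3$. Finitely many of these neighbourhoods cover all matrices. Run the corresponding learners and keep the best output. □

## 3. Replacement criteria and the hardness technique

### 3.1. Cost matrices

A *cost matrix* is a nonnegative matrix $c$ indexed by $Y\times Z$. Its criterion is $\sum_{y,z}c(y,z)M(y,z)$. The main examples, with $Y=Z$, are:

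- the error rate $\mathbf 1[y\ne z]$, which is what we mean by learning for accuracy;
- the absolute error $|y-z|$;
- the squared error $(y-z)^2$.

For $q\in\Delta$, the vector $cq$ lists, label by label, the cost of predicting at random according to $q$. Define the polytope

$$U_{c,\alpha}(q)=\{r\in\Delta:\ cq\le\alpha\,cr\ \text{ coordinatewise}\}.\tag{1}$$

It always contains $q$.

### 3.2. ROC analysis and single criteria

For two classes, let $FPR$ and $FNR$ be the false positive and false negative rates. The ROC problem of [16] asks for a classifier that dominates a given point $(a,b)$. It corresponds to the criterion $\max(FPR-a,\,FNR-b)$.

The same paper considers $1-(1-FPR)(1-FNR)$, and leaves $1-F_\beta$ open for Horn clauses. To make these criteria continuous everywhere, we bound their denominators below by a small constant. This changes nothing at the label frequencies under consideration.

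### 3.3. Hidden patterns

A *pattern* is a finite array $p=(p_{ij})_{i\in I,j\in J}$ of points of $\Delta$. Its *shape* is $I\times J$. Its $i$th *block* is $p_i=(p_{ij})_j$, and the points $p_{ij}$ are the *rows* of that block. Its *support* is the set of $z$ to which some row gives positive probability. The distance between two patterns of the same shape is the largest distance between corresponding rows.

A *$\delta$-realization* of $p$ is a family of distributions $D_{ij}$ on $\{0,1\}^n$ such that a single $h\in\mathcal H_n$ satisfies $\|h(D_{ij})-p_{ij}\|\le\delta$ for all $i,j$.

**Definition 3.**

- *Name*: Separate$(\mathcal H,p,\delta)$.
- *Instance*: an integer $n$, and sample access to each member of a $\delta$-realization of $p$.
- *Goal*: in time polynomial in $n$, and with probability at least $2/3$, output $i,j,j'$ and a Boolean circuit $g$ whose *gap* $\mathbb E_{D_{ij}}g-\mathbb E_{D_{ij'}}g$ is at least $\delta$.

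The pattern is *exposed* if this problem is solvable for some $\delta>0$, and *hidden* otherwise. The set of hidden patterns is $\operatorname{Hid}(\mathcal H)$.

**Definition 4.** We write $p'\preceq p$ if each block of $p'$ has all its rows in one set of the form

$$\mu_0r+\sum_{i\in I}\mu_i\operatorname{conv}(p_i).\tag{2}$$

Here the $\mu$'s are nonnegative and sum to 1, the point $r\in\Delta$ is supported in the support of $p$, and the sum is a Minkowski sum. A family of patterns is *admissible* if it is nonempty, closed downwards under $\preceq$, and topologically closed within each shape.

The relation $\preceq$ is reflexive. It is transitive because Minkowski averages of sets of the form (2) again have that form. By compactness of the parameters in (2), the family $\{p':p'\preceq p\}$ is admissible for every $p$.

Now let $p$ have shape $I\times Y$, and let $\pi$ be a distribution on $I\times Y$. Define $\pi\cdot p$ to be the confusion matrix whose row $y$ is $\sum_i\pi_{iy}p_{iy}$. A predictor that sees only the block index attains at best

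$$\Phi^*(\pi)=\min_{(q_i)\in\Delta^I}\Phi(N),\qquad\text{where } N(y,\cdot)=\sum_i\pi_{iy}q_i.\tag{3}$$

The function $\Phi^*$ is continuous in $\pi$.

### 3.4. Basic tools for the hardness results

The negative results use two primitives. In both, indistinguishability is against polynomial-size circuits.

**Assumption L.**

1. There is a pseudorandom function family $f_s:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with keys $s\in\{0,1\}^\lambda$.
2. There is a *lockable obfuscator*. This is a randomized polynomial-time map taking a circuit $C$ with $\lambda$ outputs, a message $s\in\{0,1\}^\lambda$ and a lock $w\in\{0,1\}^\lambda$ to a circuit $O$. For polynomial-size $C$, any $s$, and uniform $w$:
   - with probability $1-o(1)$, we have $O(u)=s$ for every $u$ with $C(u)=w$;
   - $O$ is indistinguishable from the output of a polynomial-time simulator that knows only $\lambda$ and the size parameters of $C$.

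Part 1 follows from one-way functions [8,12]. Part 2 was constructed by Goyal, Koppula and Waters [10] and by Wichs and Zirdelis [20] from LWE with subexponential modulus-to-noise ratio. The hardness of that problem for polynomial-size circuits therefore implies Assumption L.

An example shows what has to be built. Take $K=3$ and two indistinguishable distributions. Suppose the concept equals 2 on the first, and equals 1 or 3 with equal probability on the second. Label each distribution with a constant. By convexity, always predicting 2 has no larger absolute error than the concept. But if the labels are 2 and 1, with equal weights, the concept has error rate $1/4$ and a learner cannot noticeably beat $1/2$.

Such a pair is easy to construct. The difficulty is to make the class hide this pattern and nothing beyond it, even on distributions chosen with full knowledge of the concept. Our examples will carry an obfuscated program. It releases the concept when given any large set of examples on which the concept's values depart from the prescribed polytope.

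## 4. Results

### 4.1. All criteria at once

**Theorem 5.** *For every class $\mathcal H$, criterion $\Phi$ and confusion matrix $M$,*

$$\operatorname{val}_{\mathcal H}(\Phi,M)=\sup\{\Phi^*(\pi):\ p\in\operatorname{Hid}(\mathcal H),\ \pi\cdot p=M\},\tag{4}$$

*where $\sup\emptyset=-\infty$. Conversely, the function $\operatorname{val}_{\mathcal H}$, taken over all finite label sets, determines $\operatorname{Hid}(\mathcal H)$.*

**Theorem 6.**

(i) *$\operatorname{Hid}(\mathcal H)$ is admissible for every class $\mathcal H$.*

(ii) *Under Assumption L, every admissible family equals $\operatorname{Hid}(\mathcal H)$ for some polynomial-size class $\mathcal H$.*

A *guarantee* is a triple $(\Phi,M,v)$. A class *meets* it if $\operatorname{val}_{\mathcal H}(\Phi,M)\le v$. A pattern $p$ *meets* it if $\Phi^*(\pi)\le v$ whenever $p'\preceq p$ and $\pi\cdot p'=M$. The second condition is purely geometric. By Lemma 2, learnability within any factor is a set of guarantees.

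**Corollary 7.** *Under Assumption L, the following are equivalent for any two sets of guarantees $\mathcal G$ and $\mathcal G'$.*

(a) *Every polynomial-size class that meets $\mathcal G$ meets $\mathcal G'$.*

(b) *Every pattern that meets $\mathcal G$ meets $\mathcal G'$.*

**Proof.** By Theorems 5 and 6(i), a class meets a guarantee exactly when all its hidden patterns do. So (b) implies (a). For the converse, apply (a) to a class whose hidden patterns are $\{p':p'\preceq p\}$. Theorem 6(ii) supplies one. □

### 4.2. Replacing accuracy by a cost matrix

**Theorem 8.** *Let $c,c'$ be cost matrices with the same prediction set, and let $\alpha,\alpha'\ge1$. Consider the condition*

$$\forall q\in\Delta\ \ \exists q'\in\Delta:\qquad U_{c,\alpha}(q)\subseteq U_{c',\alpha'}(q').\tag{5}$$

*If it holds, every class learnable for $c$ within factor $\alpha$ is learnable for $c'$ within factor $\alpha'$. If it fails, then under Assumption L some polynomial-size class is a counterexample.*

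For rational data, (5) is a first-order sentence over the reals, so it is decidable.

**Corollary 9.** *A class learnable for accuracy is learnable for every criterion. Under Assumption L, the following also hold.*

(i) *A cost matrix $c$ is strictly easier than accuracy if and only if some nonzero $d\in\mathbb R^Z$ satisfies $\sum_zd_z=0$ and $cd\ge0$.*

(ii) *For $K\ge3$, absolute error is strictly easier than accuracy, and squared error is strictly easier than absolute error.*

(iii) *For $K=3$, learnability for absolute error implies learnability for accuracy within factor 2. For squared error the factor is 4. Neither factor can be lowered.*

(iv) *For $Y=Z=\{0,1\}^2$, Hamming loss is strictly easier than exact-match accuracy.*

The first sentence is in line with the known reductions [9,15], and is included for comparison. The separations do not depend on exact coincidences among the costs. For squared error, the vector $d=e_1-2e_2+e_3$ gives $cd>0$, so (i) also applies to all nearby cost matrices.

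### 4.3. Replacing accuracy with two classes

Here $Y=Z$ has two elements, and no cryptographic assumption is needed.

**Theorem 10.** *Let $M$ give positive frequency to both labels and have rates $FPR=a>0$ and $FNR=b>0$. Suppose there are $u,v\in(0,1)$ with $a/u+b/v=1$ such that*

$$FPR(N)/u+FNR(N)/v\le1$$

*for every $N$ that has the label frequencies of $M$ and satisfies $\Phi(N)\le\Phi(M)$. Then $\operatorname{val}_{\mathcal H}(\Phi,M)\le\Phi(M)$ if and only if $\mathcal H$ is learnable for accuracy.*

The hypothesis holds in the following cases.

- For the ROC criterion at any point with $a,b>0$ and $a+b<1$, take $u=v=a+b$.
- For the product criterion at $0<a=b<1/2$, take $u=v=2a$ and use the AM–GM inequality.
- For $F_\beta$, take any $M$ with $a,b>0$ that beats the all-positive classifier. The classifiers at least as good as $M$ form a half-plane in the two rates. It contains $(0,0)$ in its interior and excludes $(1,0)$ and $(0,1)$. Let $u,v$ be its intercepts.

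In each case, solving the problem at a single point is as hard as full agnostic learning for accuracy.

### 4.4. Scope of the results

Running times are polynomial for each fixed additive error. We do not claim polynomial dependence on $1/\varepsilon$. The classes in Theorem 6(ii) are artificial and are specified non-uniformly, although their learners are uniform algorithms. Constraints on the size of the hypothesis, also studied in [16], are not functions of the confusion matrix and are not covered.

## 5. Conclusion

When hypotheses are unrestricted, and under LWE, comparing the computational difficulty of criteria is a problem of convex geometry. Accuracy is a hardest criterion. The two-class replacements of Section 4.3 match it, while standard multiclass replacements are strictly easier.

Two questions remain open here: whether one-way functions suffice for Theorem 6(ii), and whether Theorem 8 holds for learners that must run in time polynomial in $1/\varepsilon$.

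## Appendix A. The global reduction

### A.1. Proof of Theorem 5: the lower bound

Let $\pi\cdot p=M$, and suppose that Approx-Criterion is solvable for some $\delta>0$ and $v<\Phi^*(\pi)$. We show that $p$ is exposed.

By uniform continuity, there is $\gamma>0$ such that every matrix with $\Phi\le v$ is at distance more than $\gamma$ from all the matrices $N$ in (3).

Given a $\delta$-realization of $p$, generate labelled examples by drawing $(i,y)\sim\pi$ and then $x\sim D_{iy}$. The realizing concept has confusion matrix within $\delta$ of $M$. The learner therefore returns a hypothesis $g$ of criterion value at most $v$.

If $\|g(D_{iy})-g(D_{iy'})\|\le\gamma$ held for all $i,y,y'$, the confusion matrix of $g$ would be within $\gamma$ of a matrix in (3). Hence, for some $i,y,y'$ and $B\subseteq Z$, the event $g(x)\in B$ has gap more than $\gamma$. Fixing the coins of $g$ at random leaves a gap of at least $\gamma/2$ with probability at least $\gamma/2$. Repetition and testing now expose $p$.

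### A.2. Proof of Theorem 5: the upper bound

We refine a partition until no separation can be found, as in multicalibration [4,13]. The additional point is to keep the shape of the pattern fixed while the partition grows. Otherwise the available gap could shrink from one round to the next.

Let $v$ exceed the right side of (4), and let $\varepsilon>0$. Choose an integer $L$ such that $\Phi$ varies by at most $\varepsilon/2$ between matrices at distance at most $(|Y|+1)/L$. Put

$$\Gamma=\{0,1/L,\dots,1\}^Y,\qquad I=\Gamma\sqcup Y,\qquad\theta=\frac1{L|\Gamma|}.$$

**A finite list of algorithms.** Let $\mathcal K_\delta$ be the compact set of pairs $(\pi,p)$ of shape $I\times Y$ with $\|\pi\cdot p-M\|\le\delta$ and $\Phi^*(\pi)\ge v$.

Every pattern occurring in $\mathcal K_0$ is exposed. These patterns are therefore covered by finitely many open balls, with centres $p^l$ and radii $\delta_l$, such that Separate$(\mathcal H,p^l,\delta_l)$ is solvable. The sets $\mathcal K_\delta$ decrease to $\mathcal K_0$ as $\delta\to0$. By compactness, the same balls cover the patterns of $\mathcal K_{2\delta}$ for some $\delta>0$. Let $\gamma$ be the smallest radius, or 1 if there are no balls.

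**The learner.** Suppose $\|\operatorname{conf}_D(h)-M\|\le\delta$. Draw a sample of polynomial size, with empirical distribution $\hat D$. With high probability, $\|\operatorname{conf}_{\hat D}(h)-M\|\le2\delta$.

The learner maintains a partition of $\{0,1\}^n$, initially trivial. For a cell $E$ of positive empirical mass $w_E$, let $\rho_E$ be its empirical label distribution. Round each coordinate of $\rho_E$ down to obtain $i(E)\in\Gamma$. Let $W_i$ be the total mass of the cells with $i(E)=i$. For $i\in\Gamma$ with $W_i\ge\theta$, and $y$ with $i_y>0$, define

$$\pi_{iy}=W_i\,i_y,\qquad D_{iy}=\sum_{E:\,i(E)=i}\frac{w_E}{W_i}\,\hat D(\cdot\mid E,y).\tag{6}$$

These terms form a sub-measure of $\hat D$. They omit mass at most $|Y|/L+|\Gamma|\theta=(|Y|+1)/L$.

Place the omitted mass of label $y$ in entry $(y,y)$, using the block indexed by $y\in Y\subset I$. Give all remaining entries weight zero. Fill each of them with a copy of a distribution already in its block, or with one fixed distribution if the block has none.

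We have written $\hat D$ as a mixture with weights $\pi$. Thus the pattern $p_{iy}=h(D_{iy})$ satisfies $\pi\cdot p=\operatorname{conf}_{\hat D}(h)$.

Run each algorithm of the finite list several times on $(D_{iy})$, with its polynomial time bound enforced, and compute the gaps exactly. If some circuit $g$ has gap at least $\gamma$, split every cell by $g$ and repeat. Otherwise stop.

**The number of rounds.** A positive gap can occur only between (copies of) two distributions $D_{iy},D_{iy'}$ defined in (6). For a cell with $i(E)=i$, put

$$d_E=\big|\mathbb E[g\mid E,y]-\mathbb E[g\mid E,y']\big|,$$

with expectations under $\hat D$. The mixing weights in (6) do not depend on the label, so $\sum_E(w_E/W_i)d_E\ge\gamma$.

Within $E$, the covariance of $g$ with the indicator of label $y$ is $\rho_E(y)\big(\mathbb E[g\mid E,y]-\mathbb E[g\mid E]\big)$. For at least one of $y,y'$, its absolute value is at least $d_E/(2L)$.

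Consider the potential $\sum_Ew_E\sum_y\rho_E(y)^2\in[0,1]$. Splitting $E$ increases it by $w_E$ times the sum, over the labels, of the variances of the new label frequencies. By Cauchy–Schwarz, each variance is at least the square of the corresponding covariance. The total increase is therefore at least

$$\sum_{E:\,i(E)=i}w_E\frac{d_E^2}{4L^2}\ge\frac{\theta\gamma^2}{4L^2}.$$

So the number of rounds is bounded by a constant.

**The output.** Whenever $\Phi^*(\pi)\ge v$, the pair $(\pi,p)$ lies in $\mathcal K_{2\delta}$. Then $(D_{iy})$ is a $\delta_l$-realization of some $p^l$, and with enough repetitions a split is found. Hence, with high probability, the learner stops with $\Phi^*(\pi)<v$.

Let $(q_i)$ attain the minimum in (3), and consider predicting according to $q_{i(E)}$ on each cell $E$. The empirical confusion matrix of this rule differs from the minimizing matrix only through the omitted mass. Its criterion value is thus at most $v+\varepsilon/2$. There are boundedly many cells, so the learner finds an almost equally good rule by searching a fixed finite net.

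The partition is generated by boundedly many circuits, whose sizes are polynomial in $n$ and independent of the sample size. There are $2^{\operatorname{poly}(n)}$ such partitions. By Hoeffding's inequality and a union bound, a polynomial sample approximates the joint law of cell and label for all of them, to any fixed precision. The output therefore has true criterion value at most $v+\varepsilon$. This proves (4).

### A.3. Proof of Theorem 5: recovering the patterns

Given $p$ of shape $I\times J$, take $Y=I\times J$ and $M((i,j),\cdot)=p_{ij}/|Y|$. Define

$$\Phi(N)=-\max_{i,j,j'}\big[N((i,j),1)-N((i,j'),1)\big].$$

Suppose $p$ is exposed. Run its algorithm on the distributions conditional on each label, and predict 1 exactly where the returned circuit accepts. For a sufficiently small promise radius, this shows $\operatorname{val}_{\mathcal H}(\Phi,M)<0$.

Conversely, suppose this value is negative. Apply the learner to the uniform labelled mixture of a realization. The event that its hypothesis predicts 1 has a constant gap, which exposes $p$ as in A.1. □

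### A.4. Proof of Theorem 6(i)

For any concept $h$ and point $x$, the one-row pattern $e_{h(x)}$ has a realization and admits no positive gap. It is therefore hidden.

If $p$ is exposed with parameter $\delta$, every pattern within $\delta/2$ of it is exposed with parameter $\delta/2$. So the hidden patterns of each shape form a closed set.

Finally, let $p'\preceq p$ with $p'$ exposed. We expose $p$. Take a sufficiently precise realization $(D_{ij})$ of $p$ by a concept $h$. For each $z$ in the support of $p$, draw a point $x_z$ from a distribution $D_{ij}$ with $p_{ij}(z)>0$. With constant probability, $h(x_z)=z$ for all these $z$.

By (2), each row of $p'$ has the form $\mu_0r+\sum_i\mu_i\sum_j\nu_{ij}p_{ij}$. Here each $\nu_i$ is a distribution, and $\mu$ and $r$ depend only on the block. Realize this row by

$$\mu_0\sum_zr(z)\,[x_z]+\sum_i\mu_i\sum_j\nu_{ij}D_{ij},$$

where $[x]$ is the point mass at $x$. The algorithm for $p'$ finds a circuit with some constant gap $\gamma$ between two such mixtures that share $\mu$ and $r$. The first terms cancel. So the circuit has gap at least $\gamma$ between some $D_{ij}$ and $D_{ij'}$, and this pair can be found by sampling. □

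## Appendix B. Proofs of negative results

This appendix proves Theorem 6(ii).

### B.1. A score whose bias reveals its key

The first tool is unconditional. Summing bits that are almost independent, apart from a few bad ones, is an idea from randomness extraction [6,19]. The algebraic step is the list recovery of Parvaresh–Vardy codes [17], as used by Guruswami, Umans and Vadhan [11].

**Lemma 11.** *Fix $\eta>0$. For all sufficiently large powers of two $\lambda$, there are an integer $k=\operatorname{poly}(\lambda)$ and circuits $G$ and $\mathrm{List}$ of size $\operatorname{poly}(\lambda)$ with the following property.*

*Let $A\subseteq\{0,1\}^{2\lambda}$ have $k$ elements, and let $w\in\{0,1\}^\lambda$ be absent from the list $\mathrm{List}(A)$. Then, for $\xi$ uniform in $A$, the distribution function of the number $G(w,\xi)$ is everywhere within $\eta$ of the standard normal one.*

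**Proof.** Choose $d$ such that any finitely supported law whose first $d$ moments are within $1/d$ of the normal moments has distribution function within $\eta/2$ of the normal one. Such a $d$ exists. Otherwise a sequence of laws would converge to the normal law in every moment, while their distribution functions did not converge uniformly. This contradicts the method of moments, since the limit is continuous.

Set

$$T=\lambda^6,\qquad\tau=T^{-d},\qquad k=8\lambda\tau^{-2},\qquad m=12d+2.$$

Let $\mathbb F$ be the field with $T$ elements, and let $\Sigma=\mathbb F^{m+1}$. This set has polynomial size.

*A table of signs.* Choose $\chi:\{0,1\}^{2\lambda}\times\Sigma\to\{-1,1\}$ from a $dk^2$-wise independent family of uniform signs with polynomial-size circuits. One bit of a random polynomial of degree less than $dk^2$ over a large binary field will do.

Call a nonempty set $S\subseteq\Sigma$ with $|S|\le d$ *biased on $A$* if

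$$\Big|\frac1k\sum_{\xi\in A}\prod_{\sigma\in S}\chi(\xi,\sigma)\Big|>\tau.$$

Fix $A$ and $k$ pairwise disjoint sets $S$. The $k^2$ products involved are independent uniform signs. By Hoeffding's inequality, all $k$ sets are biased with probability at most $(2e^{-4\lambda})^k$. The union bound over $A$ and the sets is at most

$$\big(2^{2\lambda+1}|\Sigma|^de^{-4\lambda}\big)^k<1.$$

Fix a table $\chi$ for which no $A$ has $k$ pairwise disjoint biased sets.

*The score.* Fix an irreducible polynomial $E\in\mathbb F[X]$ of degree $\lambda$. Regard $w$ as a polynomial of degree less than $\lambda$, and put $w_j=w^{\lambda^j}\bmod E$. Define

$$\Sigma_w=\{(a,w_0(a),\dots,w_{m-1}(a)):a\in\mathbb F\},\qquad G(w,\xi)=\frac1{\sqrt T}\sum_{\sigma\in\Sigma_w}\chi(\xi,\sigma).$$

*The list.* Given $A$, greedily find a maximal family of pairwise disjoint biased sets, and let $B$ be its union. Every biased set meets $B$, and $|B|<dk<\lambda^m$.

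By linear algebra, find a nonzero polynomial $Q$ in $m$ variables, with individual degrees less than $\lambda$, that vanishes at the last $m$ coordinates of every point of $B$. The univariate polynomial

$$Q^*(V)=Q(V,V^\lambda,\dots,V^{\lambda^{m-1}})$$

has degree less than $\lambda^m$. It is nonzero, because distinct monomials of $Q$ receive distinct exponents. Let $\mathrm{List}(A)$ consist of the strings $w$ that are roots of $Q^*$ in the field $\mathbb F[X]/(E)$. Root finding in characteristic two takes deterministic polynomial time [1].

*Correctness.* Suppose $|\Sigma_w\cap B|\ge m\lambda^2$. Then $Q(w_0(X),\dots,w_{m-1}(X))$ has more roots than its degree, so it is zero. Reducing modulo $E$ gives $Q^*(w)=0$. Hence an unlisted $w$ has $|\Sigma_w\cap B|<m\lambda^2$.

For such a $w$, remove the terms in $B$ from the sum defining $G$, and call the result $G'$. We have $|G-G'|\le m/\lambda$.

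Expand the $j$th moment of $G'$ on $A$, for $j\le d$. Each monomial is either identically 1 or a product over a nonempty set that avoids $B$, and such a set is not biased. The moment therefore differs by at most $T^{j/2}\tau\le T^{-d/2}$ from its value for independent signs. That value tends to the normal moment, uniformly, because between $T-m\lambda^2$ and $T$ terms remain.

For large $\lambda$, the distribution function of $G'$ is thus within $\eta/2$ of the normal one. That of $G$ is within $\eta/2+m/\lambda\le\eta$. □

### B.2. Guarded concepts

A *tag* is a self-delimiting string that gives three integers $\lambda,b,k'$ in unary and describes a circuit $P$. It may be padded. Its *territory* is the set of strings

$$(\text{tag},i,\xi),\qquad1\le i\le b,\quad\xi\in\{0,1\}^{2\lambda}.$$

Let $p$ be a pattern with $b$ blocks. A function $h:\{0,1\}^n\to Z$ is *$(p,\eta)$-guarded* if its values lie in the support of $p$ and there is a tag, with territory inside $\{0,1\}^n$, such that:

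**G1.** The function $h$ is constant outside the territory. On the territory it equals $\varphi(i,\xi)$, for a circuit $\varphi$ described by at most $n$ bits.

**G2.** Let $A$ be a list of $k'$ distinct strings of length $2\lambda$. If, for some $i$, the empirical law of $\varphi(i,\cdot)$ on $A$ is at distance more than $2\eta$ from $\operatorname{conv}(p_i)$, then $P(A)$ is a list of circuits that contains $\varphi$.

Guarded concepts have circuits of size bounded by one fixed polynomial in $n$, whatever $p$ and $\eta$ are.

**Lemma 12.** *Suppose Assumption L holds. Fix a pattern $p$ of shape $I\times J$ and an integer $t\ge1$. For all sufficiently large $n$, there are random families $(D_{ij})$ and $(D^*_{ij})$ of distributions on $\{0,1\}^n$ such that:*

(a) *with probability at least $0.9$, the family $(D_{ij})$ is a $2/t$-realization of $p$ by a $(p,1/t)$-guarded concept;*

(b) *$D^*_{ij}$ does not depend on $j$;*

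(c) *no circuit of size $n^t$ that reads independent samples from the members of a family distinguishes the two families with advantage $0.1$.*

**Proof.** Put $\eta=1/t$. Apply Lemma 11 with error $\eta/K$, and set $k'=t|J|k$.

For each $i,j$, cut the real line into consecutive intervals whose normal probabilities are the nonzero entries of $p_{ij}$. This defines a map $\kappa_{ij}$ from the reals to the support of $p_{ij}$. For a set $A$ of size $k$ and any $w\notin\mathrm{List}(A)$,

$$\text{the law of }\kappa_{ij}(G(w,\cdot))\text{ on }A\text{ is within }\eta\text{ of }p_{ij}.\tag{7}$$

The score takes only $T+1$ values, so $\kappa_{ij}$ can be stored in a table.

*The concept.* Choose $s,w\in\{0,1\}^\lambda$ independently and uniformly. Encode the elements of $J$ as $\lambda$-bit strings. Let $\mathrm{Enc}_s(j)=(\rho,f_s(\rho)\oplus j)$ for uniform $\rho$. Let $\mathrm{Dec}_s$ be the corresponding decryption map, which returns a fixed element of $J$ on invalid inputs. Define

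$$\varphi_{s,w}(i,\xi)=\kappa_{i,\mathrm{Dec}_s(\xi)}\big(G(w,\xi)\big).$$

*The tag.* Define a circuit $C_s$, which does not depend on $w$. Its input is a list $A$ of $k'$ strings and an index $e$. It performs the following steps.

1. Group the strings according to $\mathrm{Dec}_s$.
2. Cut each group into chunks of size $k$, leaving over fewer than $k$ strings per group.
3. Apply $\mathrm{List}$ to every chunk.
4. Output the $e$th entry of the concatenated lists, padded to a fixed polynomial length.

The size parameters of $C_s$ can be taken independent of $s$. Let $O$ be an obfuscation of $C_s$ with message $s$ and lock $w$.

On input $A$, the circuit $P$ tries every index $e$. Whenever $O(A,e)$ is a $\lambda$-bit string $s'$, it computes $w'=C_{s'}(A,e)$ and lists the circuit $\varphi_{s',w'}$. Thus $P$ is built from $O$ and from data that do not depend on $s$ or $w$.

For fixed $p$ and $t$, the strings in the territory have length bounded by a polynomial in $\lambda$. Choose the largest power of two $\lambda$ for which this bound is at most $n$, and pad the tag to reach length $n$. Then $n\le\operatorname{poly}(\lambda)$.

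Let $h$ equal $\varphi_{s,w}$ on the territory, and a fixed element of the support of $p$ elsewhere. Let $D_{ij}$ be the law of $(\text{tag},i,\mathrm{Enc}_s(j))$.

*Proof of (a).* Property G1 holds by construction. For G2, let $A$ consist of distinct strings, and suppose $C_s(A,e)\ne w$ for all $e$. By (7), the law of $\varphi_{s,w}(i,\cdot)$ on each chunk is within $\eta$ of a row of $p_i$. The leftover strings form at most an $\eta$ fraction of $A$. So the law on $A$ is within $2\eta$ of $\operatorname{conv}(p_i)$, for every $i$.

Consequently, the hypothesis of G2 forces $C_s(A,e)=w$ for some $e$. If $O$ is correct, then $O(A,e)=s$ and $P$ lists $\varphi_{s,w}$. Thus $h$ is guarded with probability $1-o(1)$.

Next, $\mathrm{Enc}_s(j)$ is uniform on a set of $2^\lambda$ strings that is independent of $w$. Cut this set into chunks of size $k$, leaving over an $o(1)$ fraction. Each chunk lists $w$ with probability at most $\operatorname{poly}(\lambda)/2^\lambda$. By Markov's inequality, with probability $1-o(1)$ at most an $\eta/2$ fraction of the chunks do so. Then (7) gives $\|h(D_{ij})-p_{ij}\|\le2\eta$. A union bound over $j$ completes (a).

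*Proof of (b) and (c).* Build a tag from the simulator's output in place of $O$. Let $D^*_{ij}$ be the law of this tag followed by $i$ and a uniform $\xi$. This gives (b).

A distinguisher sees $O$ and polynomially many encryptions under $s$. The circuit $C_s$, the message $s$ and the encryptions are all independent of $w$. Conditioning on them, part 2 of Assumption L lets us replace $O$ by the simulator's output.

After this replacement, $s$ is used only in the encryptions. Replace $f_s$ by a random function. The encryptions are then independent and uniform unless two of the strings $\rho$ coincide, which has negligible probability. Since $n^t\le\operatorname{poly}(\lambda)$, this proves (c). □

### B.3. The class, and the patterns it hides

Let $\mathcal F$ be admissible. There are countably many shapes, so we can choose a sequence $p^1,p^2,\dots$ in $\mathcal F$ such that every member of $\mathcal F$ is the limit of a subsequence.

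Choose $2\le N_1<N_2<\cdots$ such that Lemma 12 holds for $(p^t,t)$ at all lengths $n\ge N_t$. For $N_t\le n<N_{t+1}$, let $\mathcal H_n$ consist of all $(p^t,1/t)$-guarded concepts. For $n<N_1$, let it be empty. This is a polynomial-size class.

We first show that $\mathcal F\subseteq\operatorname{Hid}(\mathcal H)$. Suppose an algorithm exposes some $p\in\mathcal F$ with parameter $\delta$. Take a large $t$ such that $p^t$ is within $\delta/2$ of $p$ and $2/t\le\delta/2$. Let $n=N_t$.

Consider the following test. Run the algorithm, and estimate the gap of its output on fresh samples, to within $\delta/4$ and with confidence $0.99$. Accept if the estimate is at least $\delta/2$.

By Lemma 12(a), the test accepts $(D_{ij})$ with probability at least $0.9\cdot\frac23\cdot0.99>0.59$. By (b), it accepts $(D^*_{ij})$ with probability at most $0.01$. Its running time is a fixed polynomial. For large $t$, fixing its coins gives a circuit that contradicts (c).

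### B.4. Every other pattern is exposed

Let $p'\notin\mathcal F$. By closedness, there is $\gamma\in(0,1/8)$ such that $p'$ is at distance more than $7\gamma$ from every member of $\mathcal F$ of its shape. We solve Separate$(\mathcal H,p',\gamma/4)$.

Let $(D_{ij})$ be a $\gamma$-realization of $p'$ by a concept $h\in\mathcal H_n$. This concept is $(p,\eta)$-guarded, where $p=p^t\in\mathcal F$ and $\eta=1/t$. We index the blocks of $p$ by $a$, and write $1$ for a fixed row index of $p'$. The algorithm will not need to know $p$.

First, there are $i,j,j'$ with

$$\|h(D_{ij})-h(D_{ij'})\|>\gamma.\tag{8}$$

Otherwise $p'$ would be within $2\gamma$ of the pattern whose block $i$ repeats the row $h(D_{i1})$. That pattern lies below $p$, with $\mu_0=1$ in (2), and so belongs to $\mathcal F$.

Inequality (8) has three consequences.

- A circuit for $h$ yields a circuit with gap more than $\gamma$, by testing whether $h(x)\in B$ for a suitable $B\subseteq Z$.
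- The finitely many lengths with $\eta>\gamma$ can be handled by trying all Boolean functions. Assume from now on that $\eta\le\gamma$.
- The territory of $h$ has mass more than $\gamma$ under some $D_{ij}$, because $h$ is constant elsewhere.

**The algorithm.** Draw polynomially many examples from each $D_{ij}$, and let $S$ be the set of points seen. With high probability, $S$ contains a point carrying the true tag, and every point whose mass under some $D_{ij}$ is at least $\gamma^2/(2n^3)$. Assume this holds.

For each tag seen in $S$, partition the domain into:

- the singletons of $S$;
- the sets $R_a=\{(\text{tag},a,\xi):\xi\in\{0,1\}^{2\lambda}\}\setminus S$;
- one remaining cell.

There are polynomially many cells, of which at most $n$ are sets $R_a$. Produce candidate circuits in two ways.

1. Estimate the law of the cell under every $D_{ij}$, to within $\gamma/8$. For each $i,j,j'$, list the union of cells with the largest estimated gap.
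2. For each $i,j,a$, use rejection sampling, with a polynomial time limit, to draw $O(1/\gamma)$ lists $A$ of $k'$ strings $\xi$ from $D_{ij}(\cdot\mid R_a)$. Extend every circuit in $P(A)$ by each possible constant outside the territory. For each resulting function and each $B\subseteq Z$, list the test that its value lies in $B$.

Finally, estimate the gaps of all candidates to within $\gamma/8$ and return the best. It suffices to show that, with high probability, some candidate has gap at least $\gamma/2$. Consider the partition given by the true tag.

**Case 1.** *For some $i,j,j'$, the laws of the cell under $D_{ij}$ and $D_{ij'}$ differ by more than $\gamma$.* Then step 1 lists a circuit with gap at least $\gamma/2$.

**Case 2.** *For some $i,j,a$, we have $D_{ij}(R_a)\ge\gamma/n$, and the law of $h$ under $D_{ij}(\cdot\mid R_a)$ is at distance more than $4\gamma$ from $\operatorname{conv}(p_a)$.*

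Rejection sampling then succeeds in polynomial time. The conditional distribution has atoms of mass at most $\gamma/(2n^2)$. So a list of $k'\le n$ draws contains a repetition with probability at most $\gamma/2$.

Distance to a convex set is a convex function. By Jensen's inequality, the expected distance from the empirical law of $h$ on the list to $\operatorname{conv}(p_a)$ exceeds $4\gamma$. This distance is at most 1, so it exceeds $2\gamma\ge2\eta$ with probability at least $2\gamma$.

By G2, each trial recovers $\varphi$ with probability at least $\gamma$. Step 2 therefore recovers $h$ with high probability, and (8) gives the required candidate.

**One of the two cases occurs.** Suppose neither does. When $D_{ij}(R_a)\ge\gamma/n$, choose $r_{ija}\in\operatorname{conv}(p_a)$ within $4\gamma$ of the conditional law of $h$. Otherwise choose $r_{ija}\in\operatorname{conv}(p_a)$ arbitrarily.

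On every cell $E$ other than the sets $R_a$, the concept has a constant value $h(E)$. Summing over these cells, put

$$p''_{ij}=\sum_ED_{i1}(E)\,e_{h(E)}+\sum_aD_{i1}(R_a)\,r_{ija}.$$

The weights do not depend on $j$. Hence $p''\preceq p$, and so $p''\in\mathcal F$.

We now pass from $p''_{ij}$ to $p'_{ij}$ in three steps.

- Replacing the weights of $D_{i1}$ by those of $D_{ij}$ costs at most $\gamma$.
- Replacing the $r_{ija}$ by the true conditional laws costs at most $4\gamma$, plus $\gamma$ for the light cells. The result is $h(D_{ij})$.
- This law is within $\gamma$ of $p'_{ij}$.

Thus $p'$ is within $7\gamma$ of a member of $\mathcal F$, a contradiction.

We conclude that $\operatorname{Hid}(\mathcal H)=\mathcal F$, which proves Theorem 6(ii). □

## Appendix C. Proofs for particular criteria

### C.1. Proof of Theorem 8

**Lemma 13.** *A class is learnable for $c$ within factor $\alpha$ if and only if the rows of each hidden one-block pattern lie in a common polytope $U_{c,\alpha}(q)$.*

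**Proof.** By Lemma 2 and Theorem 5, learnability means that

$$\sum_i\min_{q\in\Delta}\sum_y\pi_{iy}(cq)_y\le\alpha\sum_{i,y}\pi_{iy}(cp_{iy})_y\tag{9}$$

for all hidden $p$ with rows indexed by $Y$, and all $\pi$. Each block of a hidden pattern is hidden, by Theorem 6(i). So the stated condition implies (9), block by block.

Conversely, assume (9) and take a hidden one-block pattern. For each $y$, let $r_y$ be a row $r$ of this pattern that minimizes $(cr)_y$. The block $(r_y)_{y\in Y}$ is hidden, again by Theorem 6(i). Hence

$$\max_\pi\min_q\sum_y\pi_y\big[(cq)_y-\alpha(cr_y)_y\big]\le0.$$

By the minimax theorem, a single $q$ satisfies $(cq)_y\le\alpha(cr_y)_y$ for all $y$. Every row of the original pattern then lies in $U_{c,\alpha}(q)$. □

If (5) holds, the implication in Theorem 8 follows at once from Lemma 13.

Suppose (5) fails at $q$. Let $p$ be the one-block pattern that lists the vertices of $U_{c,\alpha}(q)$. By Theorem 6(ii), take a class whose hidden patterns are exactly those below $p$. Since $r\in U_{c,\alpha}(r)$ for every $r$, each hidden block lies in a set

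$$(1-\mu)r+\mu\,U_{c,\alpha}(q)\subseteq U_{c,\alpha}\big((1-\mu)r+\mu q\big).$$

The class is therefore learnable for $c$ within factor $\alpha$. But $p$ is hidden, and no polytope $U_{c',\alpha'}(q')$ contains all its rows. So the class is not learnable for $c'$ within factor $\alpha'$. □

### C.2. Proof of Corollary 9

For the error rate, $(cq)_y=1-q_y$, so $U_{c,1}(q)=\{q\}$. By Lemma 13, a class is learnable for accuracy exactly when every block of every hidden pattern has identical rows. For such a pattern, $\pi\cdot p$ is one of the matrices in (3), so $\Phi^*(\pi)\le\Phi(\pi\cdot p)$. Theorem 5 and Lemma 2 give the first assertion.

(i) By Theorem 8, learnability for $c$ implies learnability for accuracy exactly when every $U_{c,1}(q)$ is a singleton. If $r\ne q$ lies in it, take $d=r-q$. Conversely, given $d$, take $q$ in the interior of $\Delta$ and $r=q+\varepsilon d$ for small $\varepsilon>0$.

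(ii) For absolute error, the vector $d=e_1-2e_2+e_3$ satisfies (i), by convexity.

Now suppose $cq\le cr$ for absolute error. The coordinates $y=1$ and $y=K$ force $q$ and $r$ to have the same mean. On $Z$, the function $z\mapsto(y-z)^2$ equals $\sum_{j=2}^{K-1}|z-j|$ plus an affine function, since both have second differences equal to 2. The inequality therefore also holds for squared error, and (5) holds with $q'=q$.

For the reverse direction, take $q=e_2$. Under squared error, the distribution $(e_1+e_3)/2$ costs exactly 1 more than $q$ for every label. So the polytope of $q$ contains all nearby distributions, including some with different means. No polytope for absolute error with $\alpha=1$ contains two distributions with different means. Hence (5) fails.

(iii) For $K=3$, absolute error lies between the error rate and twice the error rate. Squared error lies between the error rate and four times the error rate. This gives the factors 2 and 4.

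To see that they are optimal, apply (5) at $q=e_2$, with $c'$ the error rate. The point $r=e_2$ forces $q'=e_2$. The coordinate $y=1$ then requires $1\le\alpha'(1-r_1)$ for all $r\in U_{c,1}(e_2)$. For absolute error take $r=(1/2,0,1/2)$. For squared error take $r=(3/4,0,1/4)$.

(iv) The vector $d=e_{00}+e_{11}-e_{01}-e_{10}$ satisfies $cd=0$, so (i) applies. □

### C.3. Proof of Theorem 10

If $\mathcal H$ is learnable for accuracy, the conclusion follows from Lemma 2 and the first, unconditional, assertion of Corollary 9.

Suppose it is not. Identify $\Delta$ with $[0,1]$ through the probability of a positive prediction. By Lemma 13, some hidden block has as its convex hull an interval $R$ of positive length. Since $0<a/u<1$, some interval $(1-\mu)r+\mu R$ contains $a/u$ in its interior.

Take $\kappa>1$ close to 1, and form three blocks.

- The first receives a fraction $\kappa u$ of the negative examples and a fraction $\kappa v$ of the positive ones. Its rows are $a/(\kappa u)$ and $1-b/(\kappa v)$, respectively.
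- The second receives the remaining negative examples. Both its rows are 0.
- The third receives the remaining positive examples. Both its rows are 1.

This defines $\pi$ and $p$ with $\pi\cdot p=M$. As $\kappa\to1$, both rows of the first block tend to $a/u$. By Theorem 6(i), the pattern $p$ is therefore hidden when $\kappa$ is close enough to 1.

A predictor that sees only the block index, and predicts positive with probability $q$ on the first block, has $FPR\ge\kappa uq$ and $FNR\ge\kappa v(1-q)$. Thus every matrix $N$ in (3) satisfies

$$FPR(N)/u+FNR(N)/v\ge\kappa>1,$$

and so has $\Phi(N)>\Phi(M)$. The minimum in (3) is attained, so Theorem 5 gives $\operatorname{val}_{\mathcal H}(\Phi,M)\ge\Phi^*(\pi)>\Phi(M)$. □

## References

[1] E.R. Berlekamp, Factoring polynomials over large finite fields, Math. Comp. 24 (1970) 713–735.

[2] G. Blanc, Y. Huang, T. Malkin, R.A. Servedio, Is nasty noise actually harder than malicious noise?, arXiv:2511.09763, 2025.

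[3] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen, Of dice and games: a theory of generalized boosting, arXiv:2412.08012, 2024.

[4] S. Casacuberta, C. Dwork, S. Vadhan, Complexity-theoretic implications of multicalibration, in: Proc. 56th ACM Symp. on Theory of Computing, 2024.

[5] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala, Agnostic learning by imitating, arXiv:2611.05346, 2026.

[6] E. Chattopadhyay, D. Zuckerman, Explicit two-source extractors and resilient functions, Ann. of Math. 189 (2019) 653–705.

[7] V. Feldman, Distribution-specific agnostic boosting, arXiv:0909.2927, 2009.

[8] O. Goldreich, S. Goldwasser, S. Micali, How to construct random functions, J. ACM 33 (1986) 792–807.

[9] P. Gopalan, A.T. Kalai, O. Reingold, V. Sharan, U. Wieder, Omnipredictors, in: Proc. 13th Innovations in Theoretical Computer Science Conf., 2022.

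[10] R. Goyal, V. Koppula, B. Waters, Lockable obfuscation, in: Proc. 58th IEEE Symp. on Foundations of Computer Science, 2017.

[11] V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, J. ACM 56 (4) (2009).

[12] J. Håstad, R. Impagliazzo, L.A. Levin, M. Luby, A pseudorandom generator from any one-way function, SIAM J. Comput. 28 (1999) 1364–1396.

[13] Ú. Hébert-Johnson, M.P. Kim, O. Reingold, G.N. Rothblum, Multicalibration: calibration for the (computationally-identifiable) masses, in: Proc. 35th Internat. Conf. on Machine Learning, 2018.

[14] A. Kalai, V. Kanade, Efficient learning with arbitrary covariate shift, arXiv:2102.07802, 2021.

[15] H. Narasimhan, H.G. Ramaswamy, A. Saha, S. Agarwal, Consistent multiclass algorithms for complex performance measures, in: Proc. 32nd Internat. Conf. on Machine Learning, 2015.

[16] R. Nock, Complexity in the case against accuracy estimation, Theoret. Comput. Sci. 301 (2003) 143–165.

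[17] F. Parvaresh, A. Vardy, Correcting errors beyond the Guruswami–Sudan radius in polynomial time, in: Proc. 46th IEEE Symp. on Foundations of Computer Science, 2005.

[18] F. Provost, T. Fawcett, R. Kohavi, The case against accuracy estimation for comparing induction algorithms, in: Proc. 15th Internat. Conf. on Machine Learning, 1998, pp. 445–453.

[19] E. Viola, Extractors for circuit sources, SIAM J. Comput. 43 (2014) 655–672.

[20] D. Wichs, G. Zirdelis, Obfuscating compute-and-compare programs under LWE, in: Proc. 58th IEEE Symp. on Foundations of Computer Science, 2017.
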